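# A Short Proof of the Uniform Central Limit Theorem for the Grenander Estimator of a Strictly Decreasing Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickl (2008) proved that, under the Kiefer–Wolfowitz conditions on the density, the Grenander estimator and the empirical measure differ by $o_P(n^{-1/2})$ uniformly over balls of $B^s_{pq}([0,1])$, provided that $s>\max(1/p,1/2)$, or that $p<2$, $q=1$, $s=1/p$. We give a short proof of this theorem, limiting case included, from a deterministic inequality that bounds the difference by a local supremum of the ordinary empirical process. The proof uses neither the Kiefer–Wolfowitz theorem nor any rate of convergence of the estimator. It applies to every strictly decreasing density on $[0,1]$, and to balls of functions of bounded $\rho$-variation, $1\le\rho<2$.

*MSC 2020 subject classification:* Primary: 60F05, 62G07

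*Key words and phrases:* NPMLE, least concave majorant, Besov classes, $\rho$-variation.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a law $P$ on $[0,1]$ with nonincreasing density $f$ and distribution function $F$. Write $P_n$ for the empirical measure, $F_n$ for its distribution function, and $\hat F_n$ for the least concave majorant of $F_n$ on $[0,1]$. The left derivative $f_n$ of $\hat F_n$ is the maximum likelihood estimator of Grenander (1956). We denote the law with density $f_n$ by $\hat P_n$.

Suppose that

$$f \text{ is continuously differentiable on } [0,1], \text{ and } f \text{ and } |f'| \text{ are bounded away from zero.} \tag{1}$$

Kiefer and Wolfowitz (1976) showed that $\|\hat F_n-F_n\|_\infty$ is then almost surely of order at most $n^{-2/3}$, up to a logarithmic factor. The main theorem of Nickl (2008, Theorem 2) passes from distribution functions to Besov classes. It states that under (1),

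$$\sqrt n\,\sup_{h\in\mathcal H}\Big|\int h\,d(\hat P_n-P_n)\Big|=o_P(1) \tag{2}$$

for every bounded subset $\mathcal H$ of $B^s_{pq}([0,1])$, $1\le p,q\le\infty$, whenever

$$s>\max(1/p,1/2)\qquad\text{or}\qquad 1\le p<2,\quad q=1,\quad s=1/p. \tag{3}$$

A uniform central limit theorem for $\hat P_n$ follows. Nickl's proof extends $h$ to the real line and truncates its wavelet series. The truncation level is chosen to balance two substantial inputs, the Kiefer–Wolfowitz rate and the rate $\|f_n-f\|_2=O_P(n^{-1/3})$, and it is chosen differently in the two cases of (3).

A second approach, through the derivative of the likelihood, is due to Giné and Nickl (2016, Chapter 7) and Söhl (2015). Söhl obtains (2) for Hölder balls of order $s>1/2$ when $f$ is bounded, bounded away from zero, and satisfies a strict curvature condition in a weak-derivative sense. This approach avoids the Kiefer–Wolfowitz theorem, but it needs the $L^2$-rate, stochastic upper and lower bounds on $f_n$, and an expansion of the likelihood. Related results under weak assumptions are those of Beare and Fang (2017) for the process $\sqrt n(\hat F_n-F)$, and of Jankowski (2014) and Mukherjee and Sen (2018) for individual functionals.

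In this article $h$ is approximated by a step function determined by the estimator itself. On each interval where $f_n$ is constant, we replace $h$ by its infimum where $f_n\le f$ and by its supremum where $f_n>f$. With this choice, the two error terms that involve $\hat P_n$ are nonpositive and need not be estimated. If $k$ denotes $h$ minus the step function, what remains is

$$\int h\,d(\hat P_n-P_n)\le\int k\,d(P-P_n).$$

For strictly decreasing $f$ the intervals shrink, so $k$ is small, and (2) follows from the asymptotic equicontinuity of the empirical process. There is no truncation level to choose, and both cases of (3) are covered at once.

Several ingredients are known. The relations (7) below between $\hat P_n$ and $P_n$ are classical; see, e.g., Jankowski (2014). The monotonicity of $f_n-f$ between vertices of $\hat F_n$ is familiar from Marshall's (1970) lemma, and it is standard that strict concavity of $F$ forces these vertices together. Nickl (2008) also uses equicontinuity for the empirical part of an approximation error. Our contribution is the choice of step function and the resulting inequality, Lemma 1.

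## 2 Main Results

We write $\mu h=\int h\,d\mu$ and $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\mu h|$. The norm of $L^p([0,1])$ is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm. Convergence in law, $\to_d$, in the space $\ell^\infty(\mathcal H)$ of bounded functions on $\mathcal H$ is understood as in van der Vaart (1998, Chapter 18), and $o_P$ refers to outer probability $\Pr^*$. A class $\mathcal H$ is *$P$-Donsker* if $\sqrt n(P_n-P)\to_d G_P$ in $\ell^\infty(\mathcal H)$, where $G_P$ is a tight centered Gaussian process with covariance $P(gh)-Pg\,Ph$.

**Definition 1 ($\rho$-variation)** For $1\le\rho<\infty$ and $h:[0,1]\to\mathbb R$, put

$$v_\rho(h)=\sup\Big\{\sum_{i=1}^N|h(x_i)-h(x_{i-1})|^\rho:\ N\in\mathbb N,\ 0\le x_0<\dots<x_N\le1\Big\}.$$

Let $\mathcal V_\rho$ be the unit ball of the norm $\|h\|_{[\rho]}=\max\{\|h\|_\infty,\ v_\rho(h)^{1/\rho}\}$.

Functions in $\mathcal V_\rho$ have one-sided limits everywhere and are therefore Borel measurable. In the following theorem, $f$ may be discontinuous, may be unbounded near $0$, and may vanish at $1$.

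**Theorem 1** *Let $X_1,X_2,\dots$ be i.i.d. with a strictly decreasing density $f$ on $[0,1]$, and let $1\le\rho<2$. Then*

$$\sqrt n\,\|\hat P_n-P_n\|_{\mathcal V_\rho}=o_P(1)\qquad\text{and}\qquad\sqrt n(\hat P_n-P)\to_d G_P\ \text{ in }\ell^\infty(\mathcal V_\rho).$$

The proof uses the following classical fact about the empirical measure.

**Proposition 1 (Dudley (1992))** *If $P$ has a density on $[0,1]$ and $1\le\rho<2$, then $\mathcal V_\rho$ is $P$-Donsker.*

Besov spaces enter only through an inclusion.

**Definition 2 (Besov spaces)** Let $1\le p,q\le\infty$ and $s>0$, and fix an integer $r>s$. For $z>0$, let $\Delta_z^rh(x)$ be the $r$-th forward difference of $h$ with step $z$ if $x+rz\le1$, and zero otherwise. Put $\omega_r(h,t)_p=\sup_{0<z\le t}\|\Delta^r_zh\|_p$. The space $B^s_{pq}=B^s_{pq}([0,1])$ consists of those $h\in L^p([0,1])$ for which

$$\|h\|_{s,p,q}=\|h\|_p+\Big\|\big(2^{js}\,\omega_r(h,2^{-j})_p\big)_{j\ge0}\Big\|_{\ell^q}<\infty.$$

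Different choices of $r$ give equivalent norms, as does the integral form used by Nickl (2008); see DeVore and Lorentz (1993, Chapter 2) and Triebel (1983). Under (3), every element of $B^s_{pq}$ has a continuous version. As usual we work with this version, so that $P_nh$ is defined.

**Proposition 2 (Peetre (1976))** *If (3) holds and $\mathcal H$ is bounded in $B^s_{pq}$, then $\mathcal H\subset C\,\mathcal V_\rho$ for some $C<\infty$ and some $1<\rho<2$.*

See also Bourdaud, Lanza de Cristoforis and Sickel (2006) for this embedding, and Nickl and Pötscher (2007) for the Donsker property of Besov balls. For completeness, short proofs of both propositions are included at the end of Section 3.

Theorem 1 and Proposition 2 immediately give the next result. Since (1) implies that $f$ is strictly decreasing, it contains Theorem 2 of Nickl (2008) in full.

**Theorem 2** *Let $X_1,X_2,\dots$ be i.i.d. with a strictly decreasing density $f$ on $[0,1]$. Let $\mathcal H$ be a bounded subset of $B^s_{pq}([0,1])$, where $1\le p,q\le\infty$ and (3) holds. Then*

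$$\sqrt n\,\|\hat P_n-P_n\|_{\mathcal H}=o_P(1)\qquad\text{and}\qquad\sqrt n(\hat P_n-P)\to_d G_P\ \text{ in }\ell^\infty(\mathcal H).$$

For Hölder classes Proposition 2 is not needed, because the unit Hölder ball of order $s\in(1/2,1]$ lies in $\mathcal V_{1/s}$ by definition. Theorem 1 also covers classes with discontinuous members, such as indicators of intervals. For these it gives $o_P(n^{-1/2})$, and does not recover the Kiefer–Wolfowitz rate that is available under (1). The word "strictly" cannot be omitted from either theorem: for the uniform density, the plug-in estimator of the mean already has a limit law with nonzero mean; see Jankowski (2014, Section 3).

## 3 Proofs

Besides the Glivenko–Cantelli theorem and Slutsky's lemma, we use two textbook facts on empirical processes.

(a) *Asymptotic equicontinuity* (van der Vaart and Wellner (1996), Section 2.1.2). If $\mathcal G$ is $P$-Donsker and $0\in\mathcal G$, then for every $\varepsilon>0$,

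$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ {\Pr}^*\Big(\sup_{g\in\mathcal G,\ Pg^2\le\delta}\sqrt n\,|(P_n-P)g|>\varepsilon\Big)=0. \tag{4}$$

(b) *The bracketing central limit theorem* (van der Vaart (1998), Theorem 19.5), which is needed only for Proposition 1. Let $N_{[\,]}(\varepsilon,\mathcal G)$ be the least number of brackets $\{g:L\le g\le U\}$ with $P(U-L)^2<\varepsilon^2$ that cover a class $\mathcal G$ of measurable functions. Then $\mathcal G$ is $P$-Donsker if

$$\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal G)}\,d\varepsilon<\infty. \tag{5}$$

**Proof. (Theorem 1)** We discard the null event that some $X_i$ equals $0$. Then $\hat F_n$ is continuous and piecewise linear, with vertices $0=t_0<\dots<t_M=1$, and $\hat F_n\ge F_n$ with equality at each vertex. Call the intervals $[0,t_1],(t_1,t_2],\dots,(t_{M-1},1]$ *blocks*. With $f_n(0):=f_n(0+)$, the density $f_n$ is constant on each block. Put $\delta_n=\max_B P(B)$, the maximum being over all blocks.

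**Lemma 1** *For every nonincreasing density $f$, every sample in $(0,1]$ and every $1\le\rho\le2$,*

$$\|\hat P_n-P_n\|_{\mathcal V_\rho}\le 9\,\sup\big\{|(P_n-P)g|:\ g\in\mathcal V_\rho,\ Pg^2\le\delta_n\big\}. \tag{6}$$

**Proof.** *Step 1: The comparison.* For a block $B$ with right endpoint $t$, let $B^+=\{x\in B:f_n(x)>f(x)\}$. Since $f_n-f$ is nondecreasing on $B$, this set is empty or has the form $(c,t]$ or $[c,t]$. We have

$$\hat P_n(B)=P_n(B),\qquad \hat P_n(B^+)\le P_n(B^+). \tag{7}$$

The equality holds because $\hat F_n=F_n$ at the vertices. For nonempty $B^+$, the inequality follows from $\hat F_n(t)-\hat F_n(c)\le F_n(t)-F_n(c)\le P_n(B^+)$.

Given $h\in\mathcal V_\rho$, put $d_B=\sup_Bh-\inf_Bh$, and define $k$ on each block $B$ by

$$k=\begin{cases}h-\inf_Bh&\text{on }B\setminus B^+,\\ h-\sup_Bh&\text{on }B^+.\end{cases}$$

On $B$ we have $h-k=\inf_Bh+d_B1_{B^+}$, so (7) gives $(\hat P_n-P_n)(h-k)\le0$. Moreover, $k\ge0$ where $f_n\le f$, and $k\le0$ where $f_n>f$. Hence $(\hat P_n-P)k=\int k\,(f_n-f)\le0$. Therefore

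$$(\hat P_n-P_n)h=(\hat P_n-P_n)(h-k)+(\hat P_n-P)k+(P-P_n)k\ \le\ (P-P_n)k. \tag{8}$$

*Step 2: The size of $k$.* The blocks are disjoint intervals, so $\sum_Bd_B^\rho\le v_\rho(h)\le1$. On $B$ we have $|k|\le d_B\le1$. Since $\rho\le2$, this gives

$$Pk^2\le\sum_BP(B)\,d_B^2\le\delta_n.$$

To bound $v_\rho(k)$, call the intervals $B^+$ and $B\setminus B^+$ *pieces*, and let $x_0<\dots<x_N$. If $x_{i-1}$ and $x_i$ lie in the same piece, then $k$ and $h$ have the same increment between them. Such pairs contribute at most $1$ to $\sum_i|k(x_i)-k(x_{i-1})|^\rho$. For the other pairs, use

$$|k(x_i)-k(x_{i-1})|^\rho\le2|k(x_i)|^\rho+2|k(x_{i-1})|^\rho.$$

The sequence $(x_i)$ enters each piece at most once and leaves it at most once, and each block has at most two pieces. These pairs therefore contribute at most $8\sum_Bd_B^\rho\le8$.

Thus $v_\rho(k)\le9$, so $g=k/9$ belongs to $\mathcal V_\rho$ and satisfies $Pg^2\le\delta_n$. Applying (8) to $h$ and to $-h$ proves (6). ■

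We next show that $\delta_n\to0$ almost surely. Since $F$ is strictly concave, the continuous function

$$\gamma(u,v)=F\Big(\frac{u+v}2\Big)-\frac{F(u)+F(v)}2$$

has a positive minimum on $\{(u,v)\in[0,1]^2:v-u\ge\eta\}$ for each $\eta\in(0,1)$. If $u<v$ are the endpoints of a block, then

$$F_n\Big(\frac{u+v}2\Big)\le\hat F_n\Big(\frac{u+v}2\Big)=\frac{F_n(u)+F_n(v)}2,$$

so $\gamma(u,v)\le2\|F_n-F\|_\infty$. By the Glivenko–Cantelli theorem, almost surely all blocks are eventually shorter than $\eta$. As $F$ is uniformly continuous, $\delta_n\to0$ almost surely.

Lemma 1 now gives, for all $\varepsilon,\delta>0$,

$${\Pr}^*\big(\sqrt n\,\|\hat P_n-P_n\|_{\mathcal V_\rho}>9\varepsilon\big)\le\Pr(\delta_n>\delta)+{\Pr}^*\Big(\sup_{g\in\mathcal V_\rho,\ Pg^2\le\delta}\sqrt n\,|(P_n-P)g|>\varepsilon\Big).$$

Let $n\to\infty$ and then $\delta\downarrow0$. Proposition 1 and (4) yield the first assertion of the theorem. The second follows from the first, Proposition 1 and Slutsky's lemma. ■

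**Proof. (Theorem 2)** By Proposition 2, $\mathcal H\subset C\,\mathcal V_\rho$ for some $\rho<2$. Both conclusions of Theorem 1 are preserved under scaling of the class and under passage to a subclass. ■

It remains to prove the two classical propositions. Neither involves the Grenander estimator.

**Proof. (Proposition 1)** Fix $0<\varepsilon\le1$, and put $N=1+\lfloor\varepsilon^{-\rho}\rfloor$ and $m=\lceil\varepsilon^{-4}\rceil$. Partition $[0,1]$ into $m$ intervals of $P$-measure $1/m$, called *cells*.

For $h\in\mathcal V_\rho$, let $w(x)$ be the supremum defining $v_\rho(h)$, restricted to points of $[0,x]$. Then $0\le w\le1$, and $|h(y)-h(x)|^\rho\le w(y)-w(x)$ for $x<y$. Consequently the sets

$$J_l=\{x:\ l\varepsilon^\rho\le w(x)<(l+1)\varepsilon^\rho\},\qquad 0\le l<N,$$

are intervals, possibly empty, that partition $[0,1]$, and $h$ oscillates by at most $\varepsilon$ on each. Choose $c_l\in\varepsilon\mathbb Z\cap[-1,1]$ with $|h-c_l|\le2\varepsilon$ on $J_l$, and let $J_l'$ be the union of the cells contained in $J_l$. Every remaining cell straddles a division between consecutive nonempty intervals $J_l$, so there are at most $N-1$ remaining cells.

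Thus $h$ lies in the bracket with limits $c_l\pm2\varepsilon$ on each $J'_l$ and $\pm1$ elsewhere. The squared $L^2(P)$-size of this bracket is at most $16\varepsilon^2+4(N-1)/m\le20\varepsilon^2$. For each $l$ there are at most $3/\varepsilon$ choices of $c_l$, and at most $(m+1)^2$ choices of the run of consecutive cells $J_l'$. Hence, for an absolute constant $K$,

$$\log N_{[\,]}(5\varepsilon,\mathcal V_\rho)\le N\log\big(3(m+1)^2/\varepsilon\big)\le K\varepsilon^{-\rho}\log(2/\varepsilon).$$

Since $\rho<2$, condition (5) holds. ■

**Proof. (Proposition 2)** We first check that $B^s_{pq}$ embeds continuously in $B^{1/\rho}_{\rho1}$ for some $1<\rho<2$. Definition 2 gives $B^s_{pq}\subset B^t_{\rho1}$ whenever $1\le\rho\le p$ and $0<t<s$. If $1<p<2$, we may therefore take $\rho=p$. If $p\ge2$, we may take any $\rho\in(1,2)$ with $1/\rho<s$. If $p=1$, then $B^s_{1q}\subset B^1_{11}\subset B^{1/\rho}_{\rho1}$ for every $\rho\in(1,2)$, the last inclusion being the Sobolev embedding (Triebel (1983), Sections 2.7.1 and 3.3.1).

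Now let $h\in B^{1/\rho}_{\rho1}$ be continuous. Since $1/\rho<1$, we can use $r=1$ in Definition 2; write $\omega(t)=\omega_1(h,t)_\rho$. Let $h_j$ be obtained by averaging $h$ over each dyadic interval of length $2^{-j}$. By Jensen's inequality,

$$\|h-h_j\|_\rho^\rho\le2^j\iint_{|x-y|\le2^{-j}}|h(x)-h(y)|^\rho\,dx\,dy\le2\,\omega(2^{-j})^\rho,$$

so $\|h_{j+1}-h_j\|_\rho\le4\,\omega(2^{-j})$.

If $g$ takes constant values $a_1,\dots,a_{2^j}$ on the dyadic intervals of length $2^{-j}$, then Minkowski's inequality gives

$$\|g\|_{[\rho]}\le2\Big(\sum_i|a_i|^\rho\Big)^{1/\rho}=2\cdot2^{j/\rho}\|g\|_\rho.$$

Applying this to $h_0$ and to each difference $h_{j+1}-h_j$, we obtain for every $J$

$$\|h_J\|_{[\rho]}\le2\|h\|_\rho+16\sum_{j\ge0}2^{j/\rho}\,\omega(2^{-j})\le16\,\|h\|_{1/\rho,\rho,1}.$$

Since $h$ is continuous, $h_J\to h$ pointwise, and the same bound holds for $\|h\|_{[\rho]}$. ■
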